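# Random Subgroup Sizes Break Ties: Size and Power of Exact Design-Based Tests for RCT Subgroup Analyses

Claude

*Autonomous unpublished manuscript*

## Abstract

When a randomized controlled trial (RCT) does not stratify on a baseline subgroup, the number of treated subgroup members is random. Design-based central limit theorems suggest that it hardly matters whether one conditions on this number. We show that it matters for exact tests. Consider a subgroup of $m$ people whose share of the sample is bounded away from one. Under a constant effect and a spread condition on otherwise arbitrary outcomes, every nonzero value of the error of the difference in means has probability $O(1/m)$. With fixed arm sizes, the sharp order is $m^{-1/2}$. The ordinary unconditional randomization test therefore has size within $O(1/m)$ of its level. We find the optimal tie rate for every subgroup share, and give extensions to studentized statistics and to blocked and clustered designs. For binary outcomes, the unconditional test is more powerful than Fisher's exact test by order $m^{-1/2}$, even when Fisher's test is applied in a trial stratified on the subgroup.

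## 1. Introduction

Design-based inference for RCTs treats potential outcomes as fixed and the treatment assignment as the only source of randomness [1]. In a subgroup analysis, the assignment also determines how many subgroup members fall in each arm, so the difference in means is a ratio estimator. Schochet [2] proves a central limit theorem (CLT) for this estimator that averages over the subgroup sizes. He finds almost no difference between standard errors based on actual and expected sizes, and hence little to separate conditional from unconditional analyses.

This article asks about a feature of the randomization distribution that a CLT cannot detect. *How often do assignments give exactly the same subgroup estimate?* Ties determine which significance levels an exact test can attain, and they are the reason Fisher's exact test is conservative.

As a motivating example, take a subgroup of eight people, four of whom would succeed under either treatment and four of whom would fail. If exactly four are treated, the attainable one-sided levels below one half are .014 and .243. If each is treated by a fair coin flip, the difference in means attains .004, .035, .082, .113, .176 and .363. Some gain is to be expected from having more assignments. However, if the two centered arm totals are divided by their expected sizes, ties can still have probability of order $m^{-1/2}$ in a subgroup of size $m$.

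We show that dividing by the actual sizes reduces this order to $1/m$. The assignments that give one value of the ratio estimator lie on a parabola, and at the scale of the CLT this parabola is too flat to pass through many lattice points. The bound is uniform over finite populations and needs no arithmetic or continuity assumptions on the outcomes. It also has a consequence for design. With binary outcomes and the usual exact tests, stratifying on a subgroup *lowers* power, by about as much as discarding a number of its members of order $\sqrt m$.

Section 2 reviews earlier work. Section 3 gives the tie bounds and their implications for test size, and Section 4 treats blocked and clustered RCTs. Section 5 compares power, and Section 6 concludes. The longer proofs are in the Supplementary Materials.

## 2. Related work

Random subgroup sizes are usually studied as a small cost. Miratrix et al. [3] compute their effect on the variance of post-stratified estimators, and Schochet [2] shows that they do not affect the normal limit. Berry–Esseen bounds for stratified permutation statistics [4] control tie probabilities only to order $m^{-1/2}$.

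The conservativeness of Fisher's test has classical remedies, reviewed in [5]. Tocher [6] adds an auxiliary random number, and Barnard [7] uses an unconditional test that assumes binomial sampling. Hemerik and Goeman [8] observe that Bernoulli trials give randomization p-values of finer resolution than balanced trials. They find a power gain at very small levels and a loss at larger ones. Section 5 shows that with binary outcomes and the ratio estimator there is an asymptotic gain at every fixed level below one half.

The closest precedent we know for tie breaking by a random denominator is due to Götze and van Zwet [9]. For a self-normalized sum of $m$ independent three-valued variables, they obtain an expansion whose jumps away from zero have order $1/m$. Decrouez and Hall [10] show that lattice effects in a sum of sample means weaken when the sample size ratio is suitably irrational. Our bound covers arbitrary fixed outcomes and has no condition of that kind.

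Mathematically, our question is a Littlewood–Offord problem for a curve [11,12]. For fair coins and a parabola, Theorem 1.4 of Grebennikov and Kwan [12] gives the bound $m^{-3/4}$ up to logarithms, and that exponent is optimal for general parabolas. We obtain $1/m$ by using a link between the curvature and the position of the ratio estimator's level curves. We follow their strategy of reducing the problem to counting lattice points. Our point probability bound adapts arguments of Halász [13] and Nguyen and Vu [14], and our lattice count is Jarník's [15]. The power comparison uses an argument of Bickel, Chibisov and van Zwet [16].

## 3. Exact subgroup tests for non-clustered RCTs

Consider an RCT of $n$ people with assignment rate $p$, and let $q=1-p$. Person $i$ has treatment indicator $T_i$ and fixed potential outcomes $Y_i(1)$ and $Y_i(0)$. Fix a baseline subgroup $k$ with $m=n_k$ members, labeled $1,\dots,m$. Its share is $\pi_k=m/n$, and $N=\sum_{i\le m}T_i$ of its members are treated.

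Let $\bar Y_k(0)$ and $\sigma^2$ be the mean and variance (with divisor $m$) of the members' control outcomes, and put $e_i=(Y_i(0)-\bar Y_k(0))/\sigma$. We impose the following conditions for a fixed $\epsilon\in(0,1/2]$.

*(C1) Null hypothesis.* There is no interference, and $Y_i(1)-Y_i(0)=\tau_k$ for every member, where $\tau_k$ is the hypothesized effect.

*(C2) Design.* Either $np$ of the $n$ people are selected for treatment uniformly at random (complete randomization), or the $T_i$ are independent Bernoulli($p$) variables (a Bernoulli trial). In both cases, $\epsilon\le p\le1-\epsilon$.

*(C3) Spread.* We have $\sigma>0$, and no closed interval of length $\epsilon$ contains more than $(1-\epsilon)m$ of the $e_i$.

Condition (C3) holds for binary outcomes with success rate in $[\epsilon,1-\epsilon]$. It also holds for any outcomes with bounded kurtosis, with $\epsilon$ depending on the bound. Nothing is assumed about outcomes outside the subgroup. In Sections 3 and 4, $c$ and $C$ denote positive constants that depend only on $\epsilon$.

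We measure the randomness of $N$ by

$$v=m(1-\pi_k)\ \text{ under complete randomization},\qquad v=m\ \text{ in a Bernoulli trial}.$$

In both cases $\operatorname{Var}(N)$ has the same order as $v$. The value $v=0$ describes a full sample analysis or, equivalently, a subgroup that is itself a randomization stratum.

### 3.1. Estimator and tests

Let $\hat\tau_k$ be the subgroup difference in means, and let $L=\sum_{i\le m}T_ie_i$. Since $\sum_i e_i=0$, the estimation error under (C1) is

$$D=\hat\tau_k-\tau_k=\frac{\sigma mL}{N(m-N)}.\tag{1}$$

We set $D=0$ if either arm contains no members.

Under (C1), the data determine every $e_i$, so the distribution of $D$ is known. The two-sided *unconditional test* rejects when $P(|D|\ge|D^{\rm obs}|)\le\alpha$, where the probability is taken over rerandomizations of the whole trial. The *conditional test* holds $N$ at its observed value. One-sided tests use $D$ in place of $|D|$. For binary outcomes and $\tau_k=0$, the one-sided conditional test is Fisher's exact test. None of these tests uses an auxiliary random number.

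### 3.2. Tie bound and test size

Our main result is proved in Supplement A.

**Theorem 1.** Under (C1)–(C3),

$$\sup_{x\ne0}P(D=x)\le\frac{C}{\sqrt{m(1+v)}},\qquad P(D=0)\le\frac C{\sqrt m}.\tag{2}$$

The first rate is optimal at every subgroup share: if the $Y_i(0)$ are binary and $m\ge C$, then some $x\neq0$ has $P(D=x)\ge c/\sqrt{m(1+v)}$.

The rate is $1/m$ in a Bernoulli trial and whenever $\pi_k$ is bounded away from one. It improves on $m^{-1/2}$ as soon as the numbers of members and non-members both diverge.

**Corollary 1.** Under (C1)–(C3), for every $\alpha\le1/2$, the two-sided unconditional test satisfies

$$\alpha-\frac{C}{\sqrt{m(1+v)}}\le P(\text{reject})\le\alpha.\tag{3}$$

The same holds for the upper one-sided test whenever $\alpha<P(D>0)$.

*Proof.* Let $x$ be the largest value of $|D|$ with $P(|D|\ge x)>\alpha$. The test rejects exactly when $|D|>x$, so its size lies between $\alpha-P(|D|=x)$ and $\alpha$. If $x>0$, apply (2). If $x=0$, then $P(D=0)\ge1/2$. By (2), $m$ is then bounded, and (3) holds after enlarging $C$. In the one-sided case, $\alpha<P(D>0)$ makes the corresponding critical value positive. ∎

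*Remark 1.* The gain comes from the denominator in (1). The CLT in [2] rests on the linear approximation $\sigma L/(mpq)$. For binary outcomes with success rate $1/2$, $L$ is an integer with standard deviation of order $\sqrt m$, so this approximation has ties of order $m^{-1/2}$. In a Bernoulli trial, the same example has $P(D=0)\asymp m^{-1/2}$. Thus zero must be treated separately in (2).

*Remark 2.* It is not enough to assume that no outcome value dominates. Let $m\equiv2\pmod 4$. Give two members the outcomes $\pm m^2/4$, split the others equally between $\pm1$, and assign treatment by fair coins. Write $u=N-m/2$. Then $D=m$ whenever the positive outlier is treated, the negative one is not, and the other treated outcomes sum to $-u^2$. For each integer $|u|\le m^{1/4}$, this event fixes two independent binomial counts at integers within $O(\sqrt m)$ of their means. Hence $P(D=m)\ge cm^{-3/4}$. Condition (C3) excludes this example because it measures spread relative to $\sigma$.

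*Remark 3.* Because the outcomes are arbitrary, they can be replaced by residuals. Following Rosenbaum [17], one can regress the members' imputed values $Y_i(0)$ on baseline covariates and use the difference in mean residuals. Theorem 1 and Corollary 1 apply if the residuals satisfy (C3).

*Remark 4.* Corollary 1 averages over $N$. Given $N$, the rejection probability can lie above or below $\alpha$. In effect, the subgroup allocation supplies the random number that Tocher's test draws externally. Also, distinct values of $D$ can be very close together, so Theorem 1 makes no claim about the rate of normal approximation.

### 3.3. Studentized statistics

Studentization makes randomization tests asymptotically valid for hypotheses about average effects [18]. Let $s_1^2$ and $s_0^2$ be the members' sample variances in the two arms. For the model without covariates, the variance estimators in [2] give

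$$t_k=\frac{D}{\sqrt{\hat V}},\qquad \hat V=\frac{s_1^2}{a_1}+\frac{s_0^2}{a_0},$$

where $(a_1,a_0)$ are either the actual sizes $(N,m-N)$ or the expected sizes $(mp,mq)$. We set $t_k=0$ when it is undefined. Here we restrict attention to outcomes with two common values, such as binary and ordinal scores.

*(C4)* All $|e_i|\le1/\epsilon$, and there are two values more than $\epsilon$ apart, each taken by at least $\epsilon m$ of the $e_i$.

**Theorem 2.** Under (C1), (C2) and (C4), with either actual or expected sizes,

$$\sup_{x\notin\{0,\pm1\}}P(t_k=x)\le\frac{C}{\sqrt{m(1+v)}}.$$

The unconditional test based on $|t_k|$ satisfies (3) for every $\alpha\le1/4$.

The proof is in Supplement B.

## 4. Blocked and clustered designs

### 4.1. Blocked RCTs

Suppose blocks are randomized independently. Let $m_b$, $v_b$ and $D_b$ be defined as above within block $b$. The error of the pooled subgroup estimator is $\sum_b(m_b/m)D_b$. With two blocks, zero is no longer exceptional.

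**Corollary 2.** If (C1)–(C3) hold within blocks 1 and 2, then for every real $x$,

$$P\Big(\sum_b\frac{m_b}{m}D_b=x\Big)\le\frac C{\sqrt{m_1(1+v_1)}}+\frac C{\sqrt{m_1m_2}}.$$

*Proof.* Given the other blocks, the event requires $D_1$ to take one particular value. Given blocks $3,4,\dots$, that value is zero for only one value of $D_2$, which has probability at most $C/\sqrt{m_2}$ by (2). Now apply the two bounds in (2) to $D_1$. ∎

### 4.2. Clustered RCTs

Suppose that $n$ clusters, such as families, are randomized as in (C2), and that $m$ of them contain subgroup members. Define $v$ from these counts. Let cluster $i\le m$ contain $\omega_i$ members, with $1\le\omega_i\le1/\epsilon$. Let $\sigma e_i$ be their mean control outcome minus $\bar Y_k(0)$, where $\sigma$ is chosen so that $\sum_ie_i^2=m$. The error of the person-level difference in means is

$$D=\frac{\sigma\Omega L}{N(\Omega-N)},\qquad \Omega=\sum_i\omega_i,\quad N=\sum_iT_i\omega_i,\quad L=\sum_iT_i\omega_ie_i.\tag{4}$$

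**Corollary 3.** If (C1) holds and these $e_i$ satisfy (C3), then the first bound in (2) holds for (4).

Supplement A proves this together with Theorem 1.

## 5. Power analysis

We now take binary outcomes and compare three one-sided level-$\alpha$ tests of no effect:

- the unconditional test under (C2), with power $\mathrm{Pow}_{\rm unc}$;
- Fisher's exact test under the same design, with power $\mathrm{Pow}_{\rm con}$;
- Fisher's exact test in a trial stratified on the subgroup, so that $N=mp$, with power $\mathrm{Pow}_{\rm str}$.

Each is valid for every finite population. To compare them, we average power over populations. The members' pairs of potential outcomes are drawn independently of each other and of the assignment, with

$$P(Y_i(1)=1)=\theta+q\Delta,\qquad P(Y_i(0)=1)=\theta-p\Delta,\qquad \Delta=\lambda\sqrt{\frac{\theta(1-\theta)}{mpq}}.\tag{5}$$

As a benchmark, let $\mathrm{Pow}^*$ be the power of the most powerful level-$\alpha$ test of $\Delta=0$ against (5) in the stratified trial. This test knows $\theta$ and $\Delta$, and it may use auxiliary randomization.

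Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $z=\Phi^{-1}(1-\alpha)$ and $\sigma_A^2=mpq\,\theta(1-\theta)$.

**Theorem 3.** Fix $\theta\in(0,1)$, $\lambda>0$, $\alpha\in(0,1/2)$, and a rational $p\in(0,1)$ with denominator $h$ in lowest terms. Let $m\to\infty$ through multiples of $h$, either in a Bernoulli trial or under complete randomization with $\pi_k\le1-\epsilon$. Then

$$\mathrm{Pow}_{\rm unc}=\mathrm{Pow}^*+O\Big(\frac{\log^2m}{m}\Big).\tag{6}$$

Each of $\mathrm{Pow}_{\rm con}$ and $\mathrm{Pow}_{\rm str}$ equals

$$\mathrm{Pow}^*-f\,\frac{\varphi(z-\lambda)}{\sigma_A}+o(m^{-1/2}),\qquad \Big|f-\frac12\Big|\le\frac1{2h},\tag{7}$$

where $f$ may depend on $m$ and on the test. In particular, the power of the unconditional test exceeds both by at least $(1/4-o(1))\,\varphi(z-\lambda)/\sigma_A$.

The proof is in Supplement C.

*Remark 5.* For $m=200$, $p=.5$, $\theta=.2$ and first-order power of 80 percent, the leading term in (7) is between 2.5 and 7.4 percentage points. In the first-order power formula $\Phi(\lambda-z)$, the same loss results from discarding about $2f/(pq\Delta)$ members. When $f=p=1/2$, this is $2/\Delta$ per arm, the usual continuity correction in sample size calculations [19]. The unconditional test recovers this loss to leading order.

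## 6. Conclusions

Conditional and unconditional subgroup analyses share a normal limit, but their tie probabilities can differ by a factor of order $\sqrt m$. The random denominators of the ratio estimator make the ordinary randomization test accurate to order $1/m$, uniformly over outcomes that satisfy a spread condition. For binary outcomes, the resulting gain in power is of larger order than the gain in precision from stratifying on the subgroup.

Our tie bounds concern the constant-effect hypotheses under which randomization tests are exact. We have not established them for heterogeneous effects, for covariate coefficients refitted at every assignment, or for studentized statistics under (C3) alone.

## References

[1] Li X, Ding P. General forms of finite population central limit theorems with applications to causal inference. J Am Stat Assoc. 2017;112:1759–69.

[2] Schochet PZ. Design-based RCT estimators and central limit theorems for baseline subgroup and related analyses. arXiv preprint, October 2023.

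[3] Miratrix LW, Sekhon JS, Yu B. Adjusting treatment effect estimates by post-stratification in randomized experiments. J R Stat Soc B. 2013;75:369–96.

[4] Tian P, Yang F, Ding P. Stratified permutational Berry–Esseen bounds and their applications to statistics. arXiv:2503.13986.

[5] Fay MP, Hunsberger SA. Practical valid inferences for the two-sample binomial problem. arXiv:1904.05416.

[6] Tocher KD. Extension of the Neyman–Pearson theory of tests to discontinuous variates. Biometrika. 1950;37:130–44.

[7] Barnard GA. A new test for 2×2 tables. Nature. 1945;156:177.

[8] Hemerik J, Goeman JJ. Another look at the lady tasting tea and differences between permutation tests and randomisation tests. Int Stat Rev. 2021;89:367–81.

[9] Götze F, van Zwet WR. An expansion for a discrete non-lattice distribution. arXiv:2103.12018.

[10] Decrouez G, Hall P. Normal approximation and smoothness for sums of means of lattice-valued random variables. arXiv:1309.7752.

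[11] Fox J, Kwan M, Spink H. Geometric and o-minimal Littlewood–Offord problems. arXiv:2106.04894.

[12] Grebennikov A, Kwan M. Geometric Littlewood–Offord problems via lattice point counting. arXiv:2505.24699.

[13] Halász G. Estimates for the concentration function of combinatorial number theory and probability. Period Math Hungar. 1977;8:197–211.

[14] Nguyen H, Vu V. Optimal inverse Littlewood–Offord theorems. Adv Math. 2011;226:5298–319.

[15] Jarník V. Über die Gitterpunkte auf konvexen Kurven. Math Z. 1926;24:500–18.

[16] Bickel PJ, Chibisov DM, van Zwet WR. On efficiency of first and second order. Int Stat Rev. 1981;49:169–75.

[17] Rosenbaum PR. Covariance adjustment in randomized experiments and observational studies. Stat Sci. 2002;17:286–327.

[18] Wu J, Ding P. Randomization tests for weak null hypotheses in randomized experiments. arXiv:1809.07419.

[19] Fleiss JL, Tytun A, Ury HK. A simple approximation for calculating sample sizes for comparing independent proportions. Biometrics. 1980;36:343–6.

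[20] Pitman J. Probabilistic bounds on the coefficients of polynomials with only real zeros. J Combin Theory A. 1997;77:279–303.

# Supplementary Materials

## A. Proof of Theorem 1 and Corollary 3

We work with (4), which reduces to (1) when every $\omega_i=1$. The upper bounds are trivial for bounded $m$, so we assume that $m$ is large. Put

$$w_i=\omega_i(1,e_i),\qquad Z_J=\sum_{i\in J}T_iw_i,\qquad Z=Z_{\{1,\dots,m\}}=(N,L).$$

We first reduce to Bernoulli trials. We then bound the probability that $Z_J$ equals a given point, and next that it lies on a short, flat arc. Finally, we cover the level curves of $D$ by such arcs.

### A.1. Reduction to Bernoulli trials

**Lemma A1.** Under complete randomization, any event determined by $T_1,\dots,T_m$ has probability at most $C\sqrt{m/(1+v)}$ times its probability in a Bernoulli trial.

*Proof.* Complete randomization is a Bernoulli trial conditioned on treating $np$ units. The ratio of the two probabilities of a vector $(T_1,\dots,T_m)$ is therefore

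$$\frac{P\big(\mathrm{Bin}(n-m,p)=np-\sum_{i\le m}T_i\big)}{P(\mathrm{Bin}(n,p)=np)}\le C\sqrt{\frac n{n-m+1}},$$

by Stirling's formula. Also, $n(1+v)=n+m(n-m)\le2m(n-m+1)$. ∎

For the first bound in (2), it thus suffices to show that $P(D=x)\le C/m$ in a Bernoulli trial. We assume this design until further notice.

### A.2. Point probabilities

Call $\max_{i,j\in J}|e_i-e_j|$ the *diameter* of $J$, taken to be zero if $J$ is empty. Let $\mathcal L(J)$ be the additive group generated by $\{w_i:i\in J\}$. If $J$ has positive diameter and $\mathcal L(J)$ has rank 2, then $\mathcal L(J)$ is a planar lattice. In this case, let $d(J)$ be the smaller of 1 and its covolume (the area of a fundamental cell). Set $d(J)=0$ if the rank exceeds 2, and $d(J)=1$ if the diameter is zero. Passing to a subset of $J$ cannot decrease $d(J)$.

**Lemma A2.** Let $b,d>0$ and $0<\eta\le1$. Suppose every $J'\subset J$ with $|J\setminus J'|\le b$ has diameter at least $\eta$ and satisfies $d(J')\le d$. Then

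$$\sup_wP(Z_J=w)\le C\Big(b^{-3/2}+\frac d{\eta b}\Big),$$

where $C$ depends only on a lower bound for $pq$.

*Proof.* Identify $\mathcal L(J)$ with $\mathbb Z^r$, and let $\mu$ be the uniform probability measure on $[0,2\pi]^r$. Define

$$Q(\vartheta)=\sum_{i\in J}\big(1-\cos\langle\vartheta,w_i\rangle\big),\qquad E_t=\{Q\le t\}.$$

Fourier inversion and the inequality $|q+pe^{\mathrm ix}|\le e^{-pq(1-\cos x)}$ give

$$P(Z_J=w)\le\int e^{-pqQ}\,d\mu=\int_0^\infty pq\,e^{-pqt}\mu(E_t)\,dt.\tag{A.1}$$

Fix $t>0$. Let $\|w\|_t^2$ be the average over $E_t$ of $1-\cos\langle\vartheta,w\rangle=\frac12|e^{\mathrm i\langle\vartheta,w\rangle}-1|^2$. Then $\|\cdot\|_t$ is subadditive and $\sum_{i\in J}\|w_i\|_t^2\le t$. Hence

$$J'=\{i\in J:\|w_i\|_t^2\le t/b\}$$

omits at most $b$ indices of $J$.

Choose $i,j\in J'$ with $|e_i-e_j|\ge\eta$. The lattice $\mathcal L_0=\mathbb Zw_i+\mathbb Zw_j$ has covolume at least $\eta$. Its index $l$ in $\mathcal L(J')$ therefore satisfies $l\ge\eta/d$. Indeed, $l$ is infinite if $d(J')=0$, is a ratio of covolumes if $0<d(J')<1$, and is at least $1\ge\eta/d$ if $d(J')=1$.

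Let $\mathcal A_s$ be the set of sums of at most $s$ vectors indexed by $J'$, with repetition allowed. The images of $\mathcal A_0\subset\mathcal A_1\subset\cdots$ in $\mathcal L(J')/\mathcal L_0$ grow strictly until they fill the quotient. This is because an image that stops growing is finite and closed under addition, so it is a subgroup containing all the generators. Thus $\mathcal A_s$ meets at least $\min(l,s+1)$ cosets of $\mathcal L_0$. Adding $aw_i+a'w_j$, for integers $0\le a,a'\le s$, to one representative of each coset gives

$$|\mathcal A_{3s}|\ge(s+1)^2\min(l,s+1).$$

Take $s=\lfloor\sqrt{b/(18t)}\rfloor$. Each $w\in\mathcal A_{3s}$ has $\|w\|_t^2\le9s^2t/b\le1/2$. The Fourier coefficient of the indicator of $E_t$ at each such $w$ therefore has modulus at least $\mu(E_t)/2$. Bessel's inequality gives $|\mathcal A_{3s}|\,\mu(E_t)^2/4\le\mu(E_t)$, so

$$\mu(E_t)\le\frac4{|\mathcal A_{3s}|}\le4\Big(\frac{18t}b\Big)^{3/2}+\frac{72\,td}{\eta b}.$$

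Substituting in (A.1) proves the lemma. ∎

### A.3. Short arcs

For $R\ge1$, an *$R$-arc* is the graph of a twice continuously differentiable function $g$ on an interval of length at most $2R\sqrt m$, with $0<|g''|\le Rm^{-3/2}$. Translates of $R$-arcs are $R$-arcs.

**Lemma A3** (Jarník). An $R$-arc contains at most $2+2R^{4/3}\delta^{-1/3}$ points of a lattice of covolume $\delta$.

*Proof.* Three lattice points on the arc, with abscissas $x_1<x_2<x_3$, span a parallelogram whose area is

$$\tfrac12|g''(\zeta)|(x_2-x_1)(x_3-x_2)(x_3-x_1)\le\tfrac18Rm^{-3/2}(x_3-x_1)^3$$

for some $\zeta\in(x_1,x_3)$. This area is a positive integer multiple of $\delta$, so $x_3-x_1\ge2\sqrt m\,(\delta/R)^{1/3}$. Apply this to successive triples of lattice points along the arc. ∎

Call a set $I$ *$\eta$-spread* if its diameter remains at least $\eta$ after any $2\eta m$ or fewer indices are removed.

**Lemma A4.** If $I$ is $\eta$-spread, with $0<\eta\le1$, then every $R$-arc $\Gamma$ satisfies

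$$P(Z_I\in\Gamma)\le CR^{4/3}/m,$$

where $C$ depends only on $\epsilon$ and $\eta$.

*Proof.* Suppose first that every $J\subset I$ with $|I\setminus J|\le\eta m/2$ has $d(J)\le m^{-1/2}$. Lemma A2 bounds each point probability of $Z_I$ by $Cm^{-3/2}$. The first coordinate of $Z_I$ is an integer, and $\Gamma$ has at most $2R\sqrt m+1$ points with integer abscissa. The claim follows in this case.

Otherwise, some $J_0\subset I$ has $|I\setminus J_0|\le\eta m/2$ and $d(J_0)>m^{-1/2}$. Choose $J\subset J_0$ to maximize

$$|J|+\tfrac12\eta m\,d(J)^{1/3},$$

and write $d=d(J)$ and $b=\frac12\eta md^{1/3}$. Then $m^{-1/2}\le d\le1$. Comparison with $J_0$ shows that $|I\setminus J|\le\eta m$.

Let $J'\subset J$ omit at most $b$ indices of $J$. It has diameter at least $\eta$, because $I$ is $\eta$-spread. Maximality gives $\frac12\eta m\,d(J')^{1/3}\le2b$, that is, $d(J')\le8d$. By Lemma A2,

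$$\sup_wP(Z_J=w)\le C\big(m^{-3/2}d^{-1/2}+m^{-1}d^{2/3}\big).$$

The vector $Z_J$ lies in a lattice of covolume at least $d$. By Lemma A3, each translate of $\Gamma$ contains at most $4R^{4/3}d^{-1/3}$ points of this lattice. Conditioning on $Z_{I\setminus J}$, we obtain

$$P(Z_I\in\Gamma)\le CR^{4/3}\big(m^{-3/2}d^{-5/6}+m^{-1}d^{1/3}\big)\le CR^{4/3}/m,$$

since $d^{-5/6}\le m^{5/12}$. ∎

### A.4. Completing the proof

*Nonzero values.* Sort the $e_i$, and let $I_1$ and $I_2$ contain the odd and even positions. By (C3), an interval of length $\epsilon$ misses at least $\epsilon m$ values. These form an initial and a final segment of the sorted list. The interval therefore misses at least $\epsilon m/2-1>\epsilon m/4$ values from each half. Both halves are thus $\eta$-spread with $\eta=\epsilon/8$.

Let $W_a=Z_{I_a}-EZ_{I_a}$ for $a=1,2$. These vectors are independent, and $E|W_a|^2\le Cm$. Since $\sum_i\omega_ie_i=0$, their sum is $W=(N-p\Omega,L)$. Chebyshev's inequality shows that the event

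$$B=\{|N-p\Omega|\le\epsilon\Omega/2\}$$

fails with probability at most $C/m$. On $B$, we have $N(\Omega-N)\ge\epsilon^2m^2/4$.

Fix $x\ne0$. On $B$, the equation $D=x$ is equivalent to $L=g(N)$, where

$$g(u)=\frac{x\,u(\Omega-u)}{\sigma\Omega}.$$

Partition $B\cap\{D=x\}$ into events $F_R$, $R=1,2,4,\dots$, on which $R/2<|W|/\sqrt m\le R$. The lower restriction is omitted for $R=1$.

The second derivative of $g$ is a nonzero constant. If $F_R$ is nonempty, evaluating this constant at any assignment in $F_R$ gives

$$|g''|=\frac{2|L|}{N(\Omega-N)}\le8\epsilon^{-2}Rm^{-3/2}.\tag{A.2}$$

On $F_R$, therefore, $Z$ lies on a nonrandom $(8\epsilon^{-2}R)$-arc.

Conditioning on $W_1$ and applying Lemma A4 to $I_2$ gives $P(F_1)\le C/m$. For $R\ge2$, the event $F_R$ requires $|W_a|>R\sqrt m/4$ for at least one $a$. Each of these two events has probability at most $CR^{-2}$. Condition on that half and apply Lemma A4 to the other half. This yields $P(F_R)\le CR^{-2/3}/m$.

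Summing over $R$ and adding $P(B^c)$ gives $P(D=x)\le C/m$. With Lemma A1, this proves Corollary 3 and the first bound in (2).

*The value zero.* Now let every $\omega_i=1$, and allow either design in (C2). Again $P(B^c)\le C/m$. Let $j$ be a possible value of $N$ on $B$. Given $N=j$, the treated members form a uniform subset of size $j$. The same is true in a Bernoulli trial with rate $j/m\in[\epsilon/2,1-\epsilon/2]$.

In that trial, $P(N=j)\ge c/\sqrt m$. Lemma A2, with $J=\{1,\dots,m\}$, $b=\eta m$ and $d=1$, gives $P(Z=(j,0))\le C/m$. Hence $P(L=0\mid N=j)\le C/\sqrt m$, which proves the second bound in (2).

*Optimality.* For binary $Y_i(0)$, put $A=\sum_{i\le m}T_iY_i(0)$, so that $\sigma L=A-\bar Y_k(0)N$. Under either design, $\operatorname{Var}(N)\le v/2$ and $\operatorname{Var}(\sigma L)\le m/2$. With probability at least $3/4$, we have $|N-mp|\le2\sqrt v$ and $|\sigma L|\le2\sqrt m$.

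These inequalities allow at most $(4\sqrt v+1)(4\sqrt m+1)$ pairs $(N,A)$, and each pair determines $D$. For large $m$ we have $P(D=0)\le1/4$. Some nonzero value of $D$ therefore has probability at least $c/\sqrt{m(1+v)}$. ∎

## B. Proof of Theorem 2

For the tie bound, Lemma A1 lets us assume a Bernoulli trial. We may also take $\sigma=1$ and $m$ large. Put $M=\sum_iT_ie_i^2$ and $W=(N-mp,\,L,\,M-mp)$. Then

$$\hat V=\frac{M-L^2/N}{a_1(N-1)}+\frac{m-M-L^2/(m-N)}{a_0(m-N-1)}.\tag{B.1}$$

We can write

$$t_k=\frac{L}{\sqrt m\,\Psi(W/m)},\qquad \Psi=\frac{N(m-N)}{m^2}\sqrt{m\hat V}.$$

By (B.1), there is a fixed neighborhood of the origin on which $\Psi$ is bounded away from zero and infinity and has bounded first and second derivatives, uniformly in $m$. Also, $\Psi(0)=\sqrt{pq}+O(1/m)$.

Fix $x\notin\{0,\pm1\}$ and $1\le R\le m^{1/4}$. On the event $\{t_k=x,\ |W|\le R\sqrt m\}$, we have $|x|\le CR$, and Taylor's theorem gives

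$$L=x\sqrt m\,\Psi(0)+\frac x{\sqrt m}\langle\nabla\Psi(0),W\rangle+O(R^3m^{-1/2}).\tag{B.2}$$

Let $y$ and $y'$ be the two values in (C4). Split the subgroup into two parts, each containing at least $\epsilon m/3$ copies of each value. Select one part, and fix all assignments except those of its copies of $y$ and $y'$. Let $X$ be the number of its copies of $y$ that are treated.

The pair $(N,X)$ is a one-to-one function of two independent binomial counts, so its point probabilities are at most $C/m$. Moreover,

$$L=(y-y')X+y'N+\text{const},\qquad M=(y^2-y'^2)X+y'^2N+\text{const}.$$

After substitution in (B.2), the coefficient of $X$ is $y-y'+O(m^{-1/4})$, which is bounded away from zero. The integer pairs $(N,X)$ that realize the event thus lie in a parallelogram of horizontal width $2R\sqrt m$ and vertical thickness $O(R^3m^{-1/2})$. Its area is $O(R^4)$.

If these pairs are not collinear, Pick's theorem applied to their convex hull shows that there are $O(R^4)$ of them. The same bound holds if they lie on a vertical line, by the thickness estimate.

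Along any other line, $L$ and $M$ are affine functions of $N$. Then $D^2-x^2\hat V$ is a rational function of $N$ of bounded degree, and it has $O(1)$ zeros unless it vanishes identically. By (1) and (B.1), its coefficient of $N^{-2}$ at $N=0$ is

$$(1-x^2)L(0)^2\ \text{ for actual sizes},\qquad L(0)^2\ \text{ for expected sizes}.$$

The same statement holds at $N=m$, with $L(m)$ in place of $L(0)$. Identical vanishing would thus force $L(0)=L(m)=0$. Then $L=0$ along the whole line, and no point on it has $t_k=x$.

In all cases, the conditional probability of $\{t_k=x,\ |W|\le R\sqrt m\}$ is at most $CR^4/m$.

Now partition by dyadic values of $|W|/\sqrt m$, as in Section A.4. By Hoeffding's inequality, either part's centered contribution to $W$ exceeds $R\sqrt m/4$ in norm with probability at most $Ce^{-cR^2}$. Similarly, $P(|W|>m^{3/4}/2)\le Ce^{-c\sqrt m}$. Hence

$$P(t_k=x)\le\frac Cm\sum_{R=1,2,4,\dots}R^4e^{-cR^2}+Ce^{-c\sqrt m}\le\frac Cm.$$

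Finally, consider any sequence of populations and designs satisfying the conditions, with $m\to\infty$. The finite population CLT [1], or Lindeberg's theorem for Bernoulli trials, shows that $L/\sqrt{mpq}$ is asymptotically standard normal. So is $t_k$, because $W/m\to0$ in probability. Since $2\Phi(-1)>1/4$, it follows that $P(|t_k|>1)>1/4$ for all $m\ge C$. The critical value then exceeds 1 for every $\alpha\le1/4$, and the proof of Corollary 1 applies. ∎

## C. Proof of Theorem 3

We first express the power of each test through its size and a term that depends only on the design. We then show that this term is nearly the same across designs, and finally compute the sizes. Constants may depend on all the fixed parameters.

We use two standard facts [20]. If $X$ is hypergeometric with mean $\mu$ and standard deviation $\varsigma>0$, then

$$\sup_x\Big|P(X\le x)-\Phi\Big(\frac{x-\mu}\varsigma\Big)\Big|\le\frac C\varsigma,\qquad \sup_{j\in\mathbb Z}\Big|\varsigma P(X=j)-\varphi\Big(\frac{j-\mu}\varsigma\Big)\Big|\le\frac C\varsigma.\tag{C.1}$$

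### C.1. Power in terms of size

Let $y_i$ be the observed outcomes. Let $P_1$ be the law of the data under (5), and $P_0$ their law when $\Delta=0$. The law $P_0$ also arises from drawing $Y_i(1)=Y_i(0)$ as independent Bernoulli($\theta$) variables, in which case (C1) holds. Under every design considered, the likelihood ratio is

$$\Lambda=\prod_{i\le m}(1+\xi_i),\qquad \xi_i=\frac\lambda{\sigma_A}(T_i-p)(y_i-\theta).$$

Put $S=\sum_iy_i$, $A=\sum_iT_iy_i$ and $H=A-NS/m$, so that $D=mH/(N(m-N))$. Call a value of $N$, $S$ or $H$ *typical* if it lies within $K\sqrt{m\log m}$ of $mp$, $m\theta$ or $0$, respectively. For a large enough constant $K$, Hoeffding's inequality shows that all three are typical with probability $1-O(1/m)$ under both $P_0$ and $P_1$.

Write $\rho=m^{-1/2}\log m$. When all three are typical,

$$\sum_i(T_i-p)(y_i-\theta)=H+\frac{(N-mp)(S-m\theta)}m=H+O(\log m).$$

In addition, $\sum_i\xi_i^2=\lambda^2+O(\rho)$ and $\sum_i|\xi_i|^3=O(\rho)$. Therefore

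$$\log\Lambda=\lambda H/\sigma_A-\lambda^2/2+O(\rho).\tag{C.2}$$

Under $P_0$ and given typical $(N,S)$, the count $A$ is hypergeometric with mean $NS/m$ and variance $\sigma_A^2(1+O(\rho))$. By (C.1), the conditional distribution function of $H/\sigma_A$ is uniformly within $O(\rho)$ of $\Phi$. The same holds for $mpqD/\sigma_A$, which differs from $H/\sigma_A$ by a factor $1+O(\rho)$ depending only on $N$. Both statements persist after averaging over $N$, which is independent of $S$ under $P_0$.

For typical data, each of our three tests thus rejects if $H/\sigma_A>z+C\rho$ and accepts if $H/\sigma_A<z-C\rho$. By (C.2) and the Neyman–Pearson lemma, so does the benchmark test.

Put $\kappa=e^{\lambda z-\lambda^2/2}$, and let $\chi$ be the rejection function of any of these four tests. For typical data, $\chi$ equals the indicator of $\{\Lambda>\kappa\}$ outside a strip $|H/\sigma_A-z|\le C\rho$. The strip has $P_0$-probability $O(\rho)$, and $|\Lambda-\kappa|=O(\rho)$ for typical data in it. Atypical data contribute $O(1/m)$ to $E_0|\Lambda-\kappa|$. Since $E_1\chi=\kappa E_0\chi+E_0[\chi(\Lambda-\kappa)]$, we conclude that

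$$E_1\chi=\kappa E_0\chi+E_0(\Lambda-\kappa)_++O(\rho^2).\tag{C.3}$$

### C.2. The design term

We claim that $E_0(\Lambda-\kappa)_+$ differs by $O(1/m)$ between the stratified design and either design in (C2). It equals $1-E_0\min(\Lambda,\kappa)$. The Fourier representation of $e^{-|x|/2}$ gives

$$\min(\Lambda,\kappa)=\frac1{2\pi}\int_{-\infty}^\infty\frac{\kappa^{1/2-\mathrm it}\Lambda^{1/2+\mathrm it}}{1/4+t^2}\,dt.\tag{C.4}$$

Atypical values of $N$ contribute $O(1/m)$ to its expectation. For typical $N$, write

$$E_0[\Lambda^{1/2+\mathrm it}\mid N]=g_1(t)^Ng_0(t)^{m-N},\qquad g_j(t)=E_0[(1+\xi_i)^{1/2+\mathrm it}\mid T_i=j].$$

By Jensen's inequality, $|g_j|\le1$. Let $\psi\asymp m^{-1/2}$ be the log odds ratio of $\theta+q\Delta$ to $\theta$. The function $g_1(t)$ is a sum of two terms whose phases differ by $t\psi$. Their moduli are bounded away from zero and sum to at most one. Hence

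$$|g_1^Ng_0^{m-N}|\le\exp\{-cm(1-\cos t\psi)\}.$$

This bound has period of order $\sqrt m$ and integral $O(1)$ over each period. On the central period it is at most $e^{-ct^2}$. For any fixed $c_1>0$, the range $|t|>c_1\sqrt m$ therefore contributes $O(\sum_{j\ge1}j^{-2}m^{-1})=O(1/m)$ to the conditional expectation of (C.4).

For $|t|\le c_1\sqrt m$, the identity $E_0[\xi_i\mid T_i]=0$ gives $|g_j(t)-1|\le C(1+t^2)/m$. If $c_1$ is small, we may use principal logarithms to define

$$F_t(u)=\exp\{u\log g_1(t)+(m-u)\log g_0(t)\}.$$

For real $u$ in the typical range of $N$,

$$|F_t'(u)|\le\frac{C(1+t^2)}me^{-ct^2},\qquad |F_t''(u)|\le\frac{C(1+t^2)^2}{m^2}e^{-ct^2}.$$

Now $\operatorname{Var}(N)\le m$. Also, $E[(N-mp)\,1\{N\text{ typical}\}]=O(1)$, because $EN=mp$ and atypical values have probability $O(1/m)$. Taylor's theorem gives

$$\big|E[(F_t(N)-F_t(mp))\,1\{N\text{ typical}\}]\big|\le\frac{C(1+t^2)^2}me^{-ct^2}.$$

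Integrating in (C.4) proves the claim. The benchmark test has size $\alpha$, so (C.3) now shows that each of our three tests satisfies

$$E_1\chi=\mathrm{Pow}^*-\kappa(\alpha-E_0\chi)+O(\rho^2).\tag{C.5}$$

### C.3. The sizes

Consider the unconditional test, given outcomes with typical $S$. Condition (C3) holds for a fixed $\epsilon$, and $v\ge cm$. By Section C.1, $P_0(D>0\mid S)=1/2+o(1)>\alpha$. Corollary 1 gives $E_0\chi=\alpha-O(1/m)$, and (6) follows from (C.5).

For Fisher's test, fix a typical $N$; this includes the case $N=mp$. Let $A_s$ be the number of treated successes when there are $s$ successes in total, and put $G_s(j)=P(A_s\ge j)$. Let $j_s$ be the smallest integer with $G_s(j_s)\le\alpha$. Define

$$\gamma=\frac{\varphi(z)}{\sigma_A},\qquad f_s=\frac{\alpha-G_s(j_s)}\gamma.$$

All $o(1)$ terms below are uniform over typical $N$ and $s$. By (C.1), $j_s=Ns/m+(z+o(1))\sigma_A$, and $P(A_s=j)=\gamma(1+o(1))$ whenever $|j-j_s|\le2$. In particular, $0\le f_s\le1+o(1)$.

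Changing one failure to a success couples the counts so that $A_s\le A_{s+1}\le A_s+1$. Hence $j_{s+1}-j_s\in\{0,1\}$. The same coupling gives

$$G_{s+1}(j_s)=G_s(j_s)+P(A_s=j_s-1)\,\frac{N-j_s+1}{m-s}=G_s(j_s)+\gamma(p+o(1)).$$

It follows that

$$f_{s+1}=f_s-p+(j_{s+1}-j_s)+o(1).$$

Since $p$ has denominator $h$, any $h$ consecutive values of $f_s$ are pairwise at least $1/h-o(1)$ apart. They lie in $[0,1+o(1)]$, so their mean is within $1/(2h)+o(1)$ of $1/2$.

The binomial probabilities of $h$ consecutive typical values of $S$ agree up to a factor $1+o(1)$. Group the typical values into runs of length $h$; those left over have total probability $o(1)$. Averaging over $S$ and then over $N$, with atypical values contributing $O(1/m)$, gives

$$\alpha-E_0\chi=\gamma(f+o(1)),\qquad |f-1/2|\le1/(2h).$$

Substituting in (C.5) and using $\kappa\varphi(z)=\varphi(z-\lambda)$ proves (7). The last assertion of the theorem follows because $h\ge2$. ∎
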